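\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
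\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}

\title{Mixture of Experts Learns to Color:\\ Specialization with Far Fewer Experts than Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing accounts of specialization in a Mixture-of-Experts (MoE) layer give each latent cluster an expert of its own, and they need order $K\log K$ experts for $K$ clusters. We determine what training does when experts must be shared. We take the data model of Chen, Deng, Wu, Gu and Li and let an arbitrary graph specify which clusters interfere with one another. We prove that joint stochastic gradient descent on the router and the experts, from a small random initialization, carries out an explicit greedy coloring of this graph, with the experts as colors. If the maximum degree is $\Delta$, then $\Delta+1$ experts reach any prescribed test error from $K\,\mathrm{polylog}(K)$ examples, however large $K$ is. A single expert has error at least $1/8$, and hash routing over $M$ experts has error at least $1/(8M)$. On the original distribution, exactly $K$ experts are necessary and sufficient for this algorithm. On regular graphs of large girth, when the router may also skip the layer, learning has a sharp threshold at $\Delta/\log\Delta$ experts, which is the limit of local coloring algorithms.
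\end{abstract}

\section{Introduction}

A sparse Mixture-of-Experts (MoE) layer holds several networks with the same architecture, together with a router that sends each input to one or a few of them \citep{jacobs,shazeer,fedus}. \citet{chen} gave the first proof that such a layer specializes under gradient descent. Their data come from $K$ clusters. Each expert learns the one cluster favored by its random initialization, and the router then learns which expert took which cluster. The experts choose independently, so order $K\log K$ of them are needed before every cluster is chosen. Later guarantees in other models make the same provision \citep{kawata,liao,candocia}.

These results leave out the regime in which MoE layers are used. A deployed layer has tens or hundreds of experts, and its data contain far more topics, tasks and token types than that. Its experts do not correspond to domains in any obvious way \citep{mixtral,myth}, and one expert can serve many unrelated kinds of input \citep{lasy}. When sharing is forced, the router has a combinatorial problem to solve, and its success can no longer be explained by a lucky initialization. We therefore ask:
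\begin{center}
\emph{With many more clusters than experts, which clusters does training put together?\\ And what decides how many experts are enough?}
\end{center}

The starting point is the lower bound of \citet{chen} for a single expert. Its proof involves only two clusters, each of which sees the label feature of the other as noise. Declare such a pair to be an edge of an \emph{interference graph}. Their distribution is the complete graph. On a general graph, a good assignment of clusters to experts is a proper coloring, and we show that training finds one. Our contributions are as follows.
\begin{itemize}[leftmargin=*,nosep]
\item For routers that dispatch by cluster, we bound the test error from below by one eighth of the fraction of edges whose ends share an expert (Theorem~\ref{thm:neg}).
\item Our main result identifies the learned routing (Theorem~\ref{thm:main}). On any graph of bounded degree, joint SGD sends all but an arbitrarily small expected fraction of the clusters to the experts chosen by an explicit greedy coloring, which is a function of the graph and the initial weights. The algorithm is given neither the clusters nor the graph. It evaluates one expert per example and uses no auxiliary loss or training phases.
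\item It follows that $\Delta+1$ experts suffice at maximum degree $\Delta$, for every $K$, with a nearly linear number of examples. For large $K$ the loads balance by themselves. For the distribution of \citet{chen}, the number of experts drops from $\Theta(K\log K\log\log d)$ to exactly $K$ (Corollary~\ref{cor:main}).
\item On regular graphs of large girth, and with an additional expert whose output is zero, we locate a sharp threshold at $\Delta/\log\Delta$ experts (Theorem~\ref{thm:threshold}). The threshold is the same for bipartite graphs, where two experts could fit the data.
\end{itemize}

\medskip\noindent\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$, and $S_m(h)=e^{h_m}/\sum_n e^{h_n}$ for the softmax. Logarithms are natural unless marked otherwise. The constants $C,c>0$, and those in $O(\cdot)$, may depend on the fixed quantities $\Delta,M,J,\tau,\eps$ and on the data constants of Definition~\ref{def:data}. They do not otherwise depend on the graph, and they do not depend on $K$, $d$, $R$ or $\sigma$.

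\section{Related Work}

\noindent\textbf{Training dynamics of MoE.}
The closest work is \citet{chen}, from which we take the patch model, the cubic experts, the linear router and the four-point argument behind Theorem~\ref{thm:neg}. \citet{kawata} analyze clustered single-index models under a staged algorithm. \citet{liao} analyze joint gradient flow with sigmoid gates, and \citet{candocia} analyze gradient EM for linear experts. All four use $\Omega(K\log K)$ experts, and the experiments of \citet{candocia} suggest that their algorithm needs this many. \citet{dikkala} study the benefit of learned over fixed routing on clustered data, and \citet{rastegar} studies local symmetry breaking between two experts. We know of no earlier result that determines the partition learned by joint training when $M\ll K$.

\noindent\textbf{Interference and sharing.}
\citet{lasy} argue informally that a router should give dissimilar domains to the same expert in order to limit interference. Theorem~\ref{thm:main} proves a statement of this kind. Other work removes conflicts by design. \citet{patapati} estimate a conflict graph between tasks and color it to schedule updates, and \citet{gar} add a routing loss based on gradient alignment. In our setting the coloring comes from the task loss alone. Hash routing \citep{roller} is our baseline for a router that ignores conflicts.

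\noindent\textbf{Learning from small initialization.}
Cubic neurons with small weights learn features one at a time, as in the tensor power method. This idea is used by \citet{allenzhu} and \citet{chen}. \citet{ren} and \citet{liao} obtain from it a greedy matching of student units to teacher units. \citet{pesme} and \citet{kunin} describe limits in which an inactive unit accumulates gradient until it crosses a threshold. Our clocks are of this type. What is new here is that the router sets their speeds, so that the limit is an interacting process on a graph, and that the approximation is uniform in the size of the graph.

\noindent\textbf{Greedy and local algorithms.}
The limiting process favors vertices with few remaining colors, as does the heuristic of \citet{brelaz}. Factorial bounds on chains of dependence in random greedy algorithms appear in \citet{nguyenonak}; see also \citet{kmms}. The negative half of Theorem~\ref{thm:threshold} uses the theorem of \citet{rv}, which builds on \citet{gs}.

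\section{Problem Setting and Preliminaries}

\subsection{Data distribution}

Let $G=([K],E)$ be a simple graph. Vertex $k$ has neighborhood $N(k)$ and degree $D_k$, where $1\le D_k\le\Delta$. Put $\Gamma=2|E|$, so that $K\le\Gamma\le\Delta K$. Cluster $k$ has a label feature $\vb_k$ and a center $\cb_k$, and these $2K$ vectors are orthonormal in $\RR^d$.

\begin{definition}\label{def:data}
Draw the following independently: a pair $(k,l)$, uniform among the $\Gamma$ ordered pairs of adjacent vertices; uniform signs $y,s\in\{\pm1\}$; amplitudes $\alpha,\beta,\gamma$ from fixed laws on $[C_1,C_2]\subset(0,\infty)$; and noise patches $\bxi_4,\dots,\bxi_P\sim N(0,(\sigma_p^2/d)I_d)$. The example has label $y$ and belongs to cluster $k$. Its input $\xb=(\xb^{(1)},\dots,\xb^{(P)})$ consists, in any order, of
\[
y\alpha\vb_k,\qquad \beta\cb_k,\qquad ys\gamma\vb_l,\qquad \bxi_4,\dots,\bxi_P .
\]
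The \emph{data constants} are $P$, $\sigma_p$ and the three laws. We put $A_1=\EE\alpha^3$, $A_2=\EE\alpha^6$ and $B=\EE\gamma^6$.
\end{definition}

The third patch is the label feature of a neighboring cluster, with a sign independent of the label. When $G$ is complete, this is Definition~3.1 of \citet{chen}.

\subsection{Structure of the MoE layer}

There are $M$ experts, each a two-layer CNN with $J$ filters, and a linear router:
\[
f_m(\xb)=\sum_{j=1}^J\sum_{p=1}^P\la\wb_{mj},\xb^{(p)}\ra^3,\qquad
h_m(\xb)=\sum_{p=1}^P\la\btheta_m,\xb^{(p)}\ra,\qquad \pi_m(\xb)=S_m(h(\xb)).
\]
An input goes to a single expert, drawn from $\pi(\xb)$. This is top-1 routing with Gumbel noise added to $h$.

Optionally, the layer also has a \emph{null expert} $f_0\equiv0$ with its own router vector $\btheta_0$, as in \citet{adamoe}. It can be viewed as an ordinary expert initialized at zero, since its gradient then vanishes. Let $\cM$ be $[M]$ or $\{0\}\cup[M]$ accordingly, and let $\bar M=|\cM|$. The test error and the loads are
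\[
\Err=\EE_{(\xb,y)}\sum_{m\in\cM}\pi_m(\xb)\,\ind\{yf_m(\xb)\le0\},\qquad \mathrm{Load}_m=\EE_{\xb}\,\pi_m(\xb).
\]
An input sent to the null expert thus counts as an error. Noiseless top-1 routing has error at most $\bar M\cdot\Err$, because the largest $\pi_m$ is at least $1/\bar M$.

\subsection{Training algorithm}

We run online SGD on the expected square loss of the selected expert, $\frac12\EE\sum_m\pi_m(\xb)(y-f_m(\xb))^2$. This is the competitive objective of \citet{jacobs}. Initialize $\btheta_m=0$, and $\wb_{mj}\sim N(0,\sigma^2I_d)$ independently for $m\in[M]$. In each of $T$ steps, draw a new example $(\xb,y)$ and an expert $m\sim\pi(\xb)$, and update simultaneously
\begin{equation}\label{eq:sgd}
\begin{aligned}
\wb_{mj}&\leftarrow\wb_{mj}+\eta\,(y-f_m(\xb))\,\nabla_{\wb_{mj}}f_m(\xb), && j\in[J],\\
\btheta_n&\leftarrow\btheta_n-\tfrac12\eta_r\,(y-f_m(\xb))^2\,\nabla_{\btheta_n}\log\pi_m(\xb), && n\in\cM .
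\end{aligned}
\end{equation}
The router update is the score-function estimator \citep{williams}. This training rule differs from that of \citet{chen}, who use the logistic loss of the gated output, uniform routing noise and normalized full-batch gradients for the experts.

\begin{condition}\label{cond}
Given constants $\tau$ and $R_0$, the hyperparameters satisfy, for some $R\ge R_0$,
\[
\sigma\le e^{-R_0R}\wedge(\log K)^{-10},\quad d\ge K^2\sigma^{-20},\quad \eta=\sigma^{10},\quad \eta_r=R\sigma\eta,\quad T=\lceil\Gamma\tau/(\sigma\eta)\rceil .
\]
\end{condition}

With $R=R_0$ and the largest permitted $\sigma$, we have $T=K\,\mathrm{polylog}(K)$ for every $d\ge K^2\mathrm{polylog}(K)$. We have not optimized the exponents.

\subsection{The greedy coloring}

A \emph{unit} is a pair $e=(m,k)\in[M]\times[K]$, and it is located at vertex $k$. A set $F$ of units is \emph{proper} if it has at most one unit at each vertex and does not contain both $(m,k)$ and $(m,l)$ for any $m$ and any edge $\{k,l\}$. Vertex $k$ \emph{has color} $m$ in $F$ if $(m,k)\in F$. The list of experts available to $k$ is
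\[
L_k(F)=\{m\in\cM:\ (m,l)\notin F\text{ for all }l\in N(k)\}.
\]
Define the rate of a unit by
\begin{equation}\label{eq:rate}
\rho_{mk}(F)=\begin{cases}3A_1D_k/|L_k(F)|&\text{if $k$ has no color in $F$ and $m\in L_k(F)$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
All rates are at most $V=3A_1\Delta$. The initial weights give independent standard Gaussians $g_{mjk}=\la\wb^{(0)}_{mj},\vb_k\ra/\sigma$. The \emph{threshold} of $(m,k)$ is $Z_{mk}=1/\max_jg_{mjk}$ if this maximum is positive, and $Z_{mk}=\infty$ otherwise.

\begin{definition}\label{def:greedy}
The \emph{greedy process} starts from $F=\emptyset$. Each unit $e$ accumulates \emph{exposure}, starting from zero, at rate $\rho_e(F)$. When its exposure reaches $Z_e$, it \emph{fires} and is added to $F$. Let $\chi(k)$ be the color that $k$ eventually receives, and let $\chi(k)=0$ if it receives none.
\end{definition}

Almost surely no two units fire together, so $F$ stays proper. The vertices are colored one at a time, and each takes the available expert that was best aligned with its feature at initialization.

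\section{Main Results}

We begin with the reason why routing is a coloring problem.

\begin{theorem}[Sharing across an edge is costly]\label{thm:neg}
Suppose $\alpha$ and $\gamma$ have the same law. Consider any experts of the form $f_m(\xb)=\sum_p\phi_m(\xb^{(p)})$, and any router whose probabilities $\pi_m(\xb)=\pi_{mk}(\beta)$ depend only on the patch $\beta\cb_k$. Then
\[
\Err\ge\frac1{8|E|}\sum_{\{k,l\}\in E}\EE_\beta\sum_m\pi_{mk}(\beta)\wedge\pi_{ml}(\beta).
\]
In particular, a single expert has $\Err\ge1/8$. If the clusters are hashed independently and uniformly to $M$ experts, then $\EE\,\Err\ge1/(8M)$, however the experts are trained. If $G$ is complete, then $M$ experts have $\Err\ge(K-M)/(4K(K-1))$.
\end{theorem}

The next theorem is our main result. Its constants do not depend on the number of clusters.

\begin{theorem}[Training colors the interference graph]\label{thm:main}
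Fix $\Delta$, $M$, $\eps\in(0,1/2)$ and $J\ge\log_2(4M/\eps)$. Suppose that $M\ge\Delta+1$ or that the layer has a null expert. There are $\tau$ and $R_0$, depending only on these quantities and the data constants, such that the following holds under Condition~\ref{cond}, for every graph with degrees in $[1,\Delta]$ and every cluster $k$.

With probability at least $1-\eps$ over initialization and training, $\chi(k)\in\cM$, and a new example $(\xb,y)$ from cluster $k$ satisfies both statements below with probability at least $1-\sigma\ge1-\eps$.
\begin{itemize}[leftmargin=*,nosep]
\item (The router follows the coloring.) $\pi_{\chi(k)}(\xb)\ge1-\eps$.
\item (The chosen expert is correct.) If $\chi(k)\ne0$, then $yf_{\chi(k)}(\xb)>0$.
\end{itemize}
\end{theorem}

Each expert therefore specializes in an independent set of $G$. Its clusters need have nothing in common except that they do not interfere.

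\begin{corollary}[$\Delta+1$ experts]\label{cor:main}
Consider the layer without a null expert. In (a) and (b), take the parameters of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $M\ge\Delta+1$, then $\EE\,\Err\le3\eps$, and $\EE|\mathrm{Load}_m-1/M|\le5\eps+O(K^{-1/2})$ for every $m$.
\item If $G$ is complete and $M=K$, then with probability at least $1-K\eps$ the map $\chi$ is a bijection from clusters to experts and noiseless top-1 routing has test error at most $\sigma$.
\item Suppose $G$ is complete, $M<K$, and $\alpha$ and $\gamma$ have the same law. Fix any $J$ and $\tau$, and let Condition~\ref{cond} hold with $R_0$ large enough. Then $\Err\ge1/(4K^2)$ with probability at least $1-\sigma$.
\end{enumerate}
\end{corollary}

By (c), the number $\Delta+1$ cannot be lowered for this algorithm on general graphs. Far fewer experts are enough when the graph has no short cycles.

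\begin{theorem}[A sharp threshold]\label{thm:threshold}
For each $\delta\in(0,1)$ there is $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$, let the layer have a null expert, and take the parameters of Theorem~\ref{thm:main}. Let $G$ be $\Delta$-regular, with girth larger than a constant depending on $\Delta,M,J,\eps$ and the data constants.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $M\ge(1+\delta)\Delta/\log\Delta$, then $\EE\,\Err\le\exp(-\Delta^{\delta/3})+5\eps$.
\item If $M\le(1-\delta)\Delta/\log\Delta$, then $\EE\,\Err\ge\delta/2-5\eps$.
\end{enumerate}
\end{theorem}

Just above the threshold, the first term in (a) is smaller than any power of the error $1/(8M)$ of hash routing. Part (b) applies to bipartite graphs too, so it is a limit of training and not of capacity. The proof only uses that a ball of fixed radius around the cluster is a tree. Both bounds therefore hold, up to $o(1)$ as $K\to\infty$, for random $\Delta$-regular graphs. Their chromatic number is asymptotic to $\Delta/(2\log\Delta)$ \citep{fl}, half of the threshold.

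\begin{remark}\label{rem:read}
The restriction on the router in Theorem~\ref{thm:neg} is needed. Take $\alpha=\beta=\gamma=1$ and $P=3$. Use expert 1 if $\sum_p\la\sum_ii\,\vb_i,\xb^{(p)}\ra>0$, and expert 2 otherwise. On the patches $\cb_i,\vb_i,-\vb_i$, let $\phi_1$ take the values $i,0,-i-\frac12$ and let $\phi_2$ take the values $-i,i+\frac12,0$. Checking the six cases given by the two signs and, when they differ, the order of $k$ and $l$ shows that this layer makes no error. Lemma~\ref{lem:reduce} below shows that our training does not produce a router that reads label features in this way.
\end{remark}

\section{Overview of Key Techniques}\label{sec:overview}

We follow the coordinates
\[
w_{mjk}=\la\wb_{mj},\vb_k\ra,\qquad a_{mk}=\sum_jw_{mjk}^3,\qquad H_k=(\la\btheta_m,\cb_k\ra)_{m\in\cM},\qquad p_{mk}=\EE_\beta S_m(\beta H_k).
\]
Here $a_{mk}$ is the response of expert $m$ to the feature $\vb_k$, with $a_{0k}=0$, and $p_{mk}$ is approximately the share of cluster $k$ that this expert receives. Define
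\begin{align}
\Phi_{mk}&=D_k\,p_{mk}(A_1-A_2a_{mk})-B\,a_{mk}\sum_{l\in N(k)}p_{ml},\label{eq:Phi}\\
\lambda_{mk}&=\frac{D_k}2\,a_{mk}(A_2a_{mk}-2A_1)+\frac B2\sum_{l\in N(k)}a_{ml}^2,\label{eq:lambda}\\
\Psi_m(H,\lambda)&=\EE_\beta\Big[\beta S_m(\beta H)\Big(\lambda_m-\sum_nS_n(\beta H)\lambda_n\Big)\Big].\notag
\end{align}
The quantity $\Phi_{mk}$ drives the unit $(m,k)$. The vector $\lambda_k=(\lambda_{mk})_m$ lists the costs of sending cluster $k$ to the different experts. One SGD step will count as $\omega=\sigma\eta/\Gamma$ units of time.

\medskip\noindent\textbf{Main Difficulty 1: No Separate Exploration Stage.}
If all specialization happens while the router is uniform, the experts cannot coordinate. We must instead follow experts that keep acquiring features while the router changes their data. Meanwhile the router might begin to read label features, as in Remark~\ref{rem:read}.

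\noindent\textbf{Key Technique 1: Exposure Clocks.}
Label symmetry and a small router step keep the router away from the label features. Each feature coordinate then obeys a Riccati equation, which can be solved for any behavior of the router.

\begin{lemma}\label{lem:reduce}
Fix any $\Delta,M,J,\tau$, and let Condition~\ref{cond} hold with $R_0$ large enough. With probability at least $1-\sigma$, there are Lipschitz paths $w_{mjk}(t)$ and $H_k(t)$ on $[0,\tau]$, starting from $\sigma g_{mjk}$ and $0$, with the following properties. Define $a,p,\Phi,\lambda$ from these paths, and put $I_{mk}(t)=3\int_0^t\Phi_{mk}$. Then, for all indices,
\begin{gather}
\dot w_{mjk}=\frac3\sigma w_{mjk}^2\big(\Phi_{mk}+O(\sigma^2)\big)+O(\sigma^3),\qquad \dot H_k=-R\,\Psi(H_k,\lambda_k)+O(\sigma)\quad\text{a.e.},\label{eq:ode}\\
w_{mjk}\ge-2\sigma^{0.9},\qquad a_{mk}\le3A_1/(2A_2),\label{eq:bounds}\\
w_{mjk}(t)=\sigma\,\frac{g_{mjk}+O(\sigma^{1.9})}{1-g_{mjk}I_{mk}(t)+O(\sigma^{1.9})},\quad\text{with a positive denominator.}\label{eq:riccati}
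\end{gather}
Moreover, with probability at least $1-\sigma$ over the noise patches of a new example, and for all values of its other variables, the trained layer satisfies
\begin{equation}\label{eq:test}
yf_m(\xb)=\alpha^3a_{mk}(\tau)+s\gamma^3a_{ml}(\tau)+O(\sigma^2),\qquad h(\xb)=\beta H_k(\tau)+O(\sigma^2).
\end{equation}
\end{lemma}

While $a_{mk}$ is small, $I_{mk}\approx3A_1D_k\int p_{mk}$. So by \eqref{eq:riccati}, expert $m$ learns $\vb_k$ abruptly, once it has seen an amount of cluster $k$ that was fixed at initialization.

\medskip\noindent\textbf{Main Difficulty 2: Duplicates and Conflicts.}
After expert $m$ learns cluster $k$, no other expert should learn $k$, and $m$ should not learn a neighbor of $k$. The objective has no explicit term for either requirement.

\noindent\textbf{Key Technique 2: The Router Stops Clocks.}
By \eqref{eq:lambda}, learning $\vb_k$ makes $m$ cheaper for $k$ and more expensive for the neighbors of $k$. The router reacts by withholding data from exactly the units that must not fire. One monotonicity lemma covers both effects, because the expert that eventually takes a cluster is among its cheapest experts at all earlier times.

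\begin{lemma}\label{lem:router}
Let $\lambda:[0,t_*]\to\RR^{\cM}$ be bounded and measurable. Suppose there is $n$ with $\lambda_n(t)\le\lambda_m(t)$ for all $m$ and $t$. Let $\dot H=-R\,\Psi(H,\lambda)$ with $H(0)=0$, and put $\Lambda_m(t)=\int_0^t(\lambda_m-\lambda_n)$. Then the coordinates of $H$ satisfy
\[
H_n(t)-H_m(t)\ge C_2^{-1}\log\big(1+C_1C_2R\,\Lambda_m(t)/\bar M\big),
\]
and $H_n(t)=H_m(t)$ whenever $\Lambda_m(t)=0$.
\end{lemma}

\noindent\textbf{Main Difficulty 3: Near Ties.}
The router speed $R$ need not grow with $K$. In a large graph we must therefore allow some conflicting units to fire before the router can separate them. We have no description of the dynamics around such a place, and the disturbance could spread.

\noindent\textbf{Key Technique 3: Disturbances Spread Slowly.}
A disturbance can travel further only by making another unit fire, and that unit must first reach its own random threshold. We introduce a \emph{guarded process} that assumes the worst about everything outside a ball. The chance that the outside influences the center decays factorially in the radius (Lemma~\ref{lem:local}). This reduces the theorem to finitely many finite graphs, where exact ties have probability zero.

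\medskip\noindent\textbf{Road Map.}
Appendix~\ref{app:neg} proves Theorem~\ref{thm:neg}. Appendices~\ref{app:reduce} and~\ref{app:router} prove the two lemmas above, and Appendix~\ref{app:local} studies the guarded process. Appendix~\ref{app:main} shows that limits of training runs obey the rules of the greedy process and deduces Theorem~\ref{thm:main}. Appendix~\ref{app:cons} proves its consequences.

\section{Conclusion and Future Work}

In this model, the number of experts that training needs is set by the interference between clusters and does not otherwise depend on how many clusters there are. The experts propose assignments by learning features, and the router rules out competing assignments by withholding data. Together they run a greedy coloring, with its guarantee at $\Delta+1$ colors and its barrier at $\Delta/\log\Delta$.

The result has limits. The constant $R_0$ comes from a compactness argument, and we give no bound on it in terms of $\Delta$ and $\eps$. In particular, Corollary~\ref{cor:main}(b) does not give a running time polynomial in $K$ on the complete graph. The proof uses orthogonal features, the square loss and a small initialization. Below $\Delta+1$ experts it also uses the null expert, without which a cluster with an empty list must share an expert with a neighbor. Describing that competition, and extending the result to the gate-weighted loss of \citet{fedus}, remain open.

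\appendix

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

We apply the four-point argument of \citet{chen} to each edge and each expert. Condition on the unordered edge $\{k,l\}$ and on $s=-1$, an event of probability $1/(2|E|)$. Since $\alpha$ and $\gamma$ are exchangeable, the example can then be generated by drawing the amplitudes and the noise, and choosing uniformly among
\[
\begin{array}{ll}
(\alpha\vb_k,\beta\cb_k,-\gamma\vb_l,\bxi)\text{ with }y=1,&\quad(-\alpha\vb_k,\beta\cb_k,\gamma\vb_l,\bxi)\text{ with }y=-1,\\
(\gamma\vb_l,\beta\cb_l,-\alpha\vb_k,\bxi)\text{ with }y=1,&\quad(-\gamma\vb_l,\beta\cb_l,\alpha\vb_k,\bxi)\text{ with }y=-1.
\end{array}
\]
Each patch occurs equally often with the two labels. So for each $m$, the four values of $yf_m$ sum to zero, and one of them is nonpositive. Expert $m$ therefore contributes at least $\frac14\big(\pi_{mk}(\beta)\wedge\pi_{ml}(\beta)\big)$ to the conditional error. Summing gives the first claim.

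For a single expert the sum over $m$ equals 1. Under random hashing, it is the indicator that $k$ and $l$ collide, which has mean $1/M$. On the complete graph, fix $m$ and $\beta$ and keep only the edges at a vertex that maximizes $\pi_{mk}(\beta)$. These edges contribute at least $\sum_k\pi_{mk}(\beta)-1$. The sum over $m$ is at least $K-M$, and $8|E|=4K(K-1)$. \qed

\section{Reduced Dynamics}\label{app:reduce}

We prove Lemma~\ref{lem:reduce}. Taking $R_0$ large makes $\sigma$ small and $R\sigma\le1$, so $\eta_r\le\eta$. Condition~\ref{cond} also gives $K\le\exp(\sigma^{-0.1})$ and $\eta T\le CK/\sigma$. Call a probability \emph{negligible} if it is at most $C\exp(-c\sigma^{-0.2})$. A union of $O(KT)$ events of negligible probability again has negligible probability, and this is less than $\sigma$.

Put $q_{mjk}=\la\wb_{mj},\cb_k\ra$, $u_{mk}=\la\btheta_m,\vb_k\ra$ and $U=\max_{m,k}|u_{mk}|$. Except with negligible probability, the initialization satisfies $|g_{mjk}|\le\sigma^{-0.1}$, $|q_{mjk}|\le\sigma^{0.9}$ and $\|\wb_{mj}\|\le2\sigma\sqrt d$ for all indices. Fix such an initialization. Let $\cR$ be the set of parameters for which, for all indices,
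\[
w_{mjk}\ge-2\sigma^{0.9},\qquad a_{mk}\le3A_1/(2A_2),\qquad|q_{mjk}|\le2\sigma^{0.9},\qquad U\le\sigma^2 .
\]
The initialization lies in $\cR$. The first two inequalities imply $|w_{mjk}|\le C$ on $\cR$.

\medskip\noindent\textbf{Step 1: The noise patches.}
Call the noise of an example \emph{small} if, for the current parameters and all indices,
\[
\|\bxi_p\|\le2\sigma_p,\quad|\la\wb_{mj},\bxi_p\ra|\le\sigma^{0.8},\quad|\la\btheta_m,\bxi_p\ra|\le\sigma^3,\quad|\la\vb_k,\bxi_p\ra|,\ |\la\cb_k,\bxi_p\ra|\le\sigma^9/K .
\]
We analyze a modified run. It replaces the noise patches by zero whenever they are not small, and it stops at the first iterate $i_*$ outside $\cR$.

Each step of this run moves the parameters by $O(\eta)$ in Euclidean norm. The total movement is $O(K/\sigma)=O(\sigma^9\sqrt d)$. Hence $\|\wb_{mj}\|\le3\sigma\sqrt d$ and $\|\btheta_m\|\le C\sigma^9\sqrt d$ throughout. The three kinds of inner product above are therefore conditionally Gaussian, with standard deviations $O(\sigma)$, $O(\sigma^9)$ and $O(\sigma^{10}/K)$. So, except with negligible probability, no replacement is ever made. For the same reason, the noise of a test example is small except with negligible probability.

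For parameters in $\cR$ and an example with pair $(k,l)$ and small noise,
\begin{equation}\label{eq:expand}
yf_m(\xb)=\alpha^3a_{mk}+s\gamma^3a_{ml}+O(\sigma^{2.4}),\qquad h(\xb)=\beta H_k+O(U+\sigma^3).
\end{equation}
The main terms in \eqref{eq:expand} do not involve $y$.

\medskip\noindent\textbf{Step 2: The drifts.}
By the \emph{drift} of a coordinate we mean the conditional mean of its increment, divided by $\omega$. Let the training example have pair $(k',l')$. If expert $m$ is selected, then, up to $O(\eta\sigma^9/K)$, the increments of $w_{mjk}$ and $q_{mjk}$ are
\[
3\eta(1-yf_m)\,w_{mjk}^2\big(\alpha^3\ind\{k'=k\}+s\gamma^3\ind\{l'=k\}\big)
\quad\text{and}\quad
3\eta\,y(1-yf_m)\,q_{mjk}^2\,\beta^3\ind\{k'=k\}.
\]
Multiply by $\pi_m(\xb)$, insert \eqref{eq:expand}, and average. Each ordered pair has probability $1/\Gamma$, and terms that are odd in $s$ or $y$ vanish. The drift of $w_{mjk}$ is thus
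\[
\frac3\sigma w_{mjk}^2\big(\Phi_{mk}+O(\sigma^2)\big)+O(\sigma^8).
\]
The main term for $q_{mjk}$ is odd in $y$, so its drift is $O(\sigma^{-1}\sigma^{1.8}\sigma^2)=O(\sigma^{2.8})$.

For the router, put $\zb=\sum_p\xb^{(p)}$ and $\ell_m=\frac12(1-yf_m)^2$. Averaged over the selected expert, the increment of $\btheta_n$ is $-\eta_r\pi_n(\ell_n-\sum_m\pi_m\ell_m)\zb$. Up to $O(\sigma^9/K)$,
\[
\la\zb,\cb_k\ra=\beta\ind\{k'=k\},\qquad\la\zb,\vb_k\ra=y\big(\alpha\ind\{k'=k\}+s\gamma\ind\{l'=k\}\big).
\]
For the pair $(k,l)$, the main term of $\ell_m$ has mean $\frac12(1-2A_1a_{mk}+A_2a_{mk}^2+Ba_{ml}^2)$ over $(\alpha,\gamma,s)$. Its sum over $l\in N(k)$ is $D_k/2+\lambda_{mk}$. Since $\eta_r/\omega=R\Gamma$, the drift of $H_k$ is $-R\,\Psi(H_k,\lambda_k)+O(R\sigma^2)$. The main term for $u_{nk}$ is odd in $y$, so its drift is $O(R(U+\sigma^{2.4}))$.

\medskip\noindent\textbf{Step 3: The fluctuations.}
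Freedman's inequality \citep{freedman} states that a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, leaves $(-x,x)$ with probability at most $2\exp(-x^2/(2v+2bx))$.

An example involves a given vertex with probability at most $2\Delta/K$. So each of the $O(K)$ coordinates of $w,q,H,u$ has increments of size $O(\eta)$, with conditional second moment $O(\eta^2/K)$. Its total conditional variance is $O(\eta^2T/K)=O(\sigma^9)$. Except with negligible probability, all the martingale parts therefore stay below $\sigma^4$. Assume this from now on.

For each coordinate, define a path whose value at time $i\omega$ is the initial value plus the first $i$ conditional mean increments, and interpolate linearly. These are the paths of the lemma. They are defined up to $t_*=\omega(i_*\wedge T)\le\tau+\omega$. On $[i\omega,(i+1)\omega]$, each path is within $2\sigma^4$ of both iterates $i$ and $i+1$.

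Evaluating the drifts on the paths in place of the iterates costs $O(\sigma^3)$ for $w$, and $O(R\sigma^4)$ for $H$ and $u$. Here we use that $p_{mk}$ and $\Psi$ are globally Lipschitz in $H$. This proves \eqref{eq:ode} on $[0,t_*]$. Also, $w$ and $\Phi$ are bounded by a constant on this interval.

\medskip\noindent\textbf{Step 4: The run stays in $\cR$.}
All quantities now refer to the paths on $[0,t_*]$. First, $|q_{mjk}|\le\sigma^{0.9}+O(\sigma^{2.8})$. Next, Gr\"onwall's inequality and $e^{R}\le\sigma^{-1/R_0}$ give
\[
U\le\sigma^{2.4}e^{CR}\le\sigma^{2.2}
\]
when $R_0$ is large. If $a_{mk}\ge A_1/A_2$, then $\Phi_{mk}\le0$, so $\dot w_{mjk}\le C\sigma$ for all $j$ and $\dot a_{mk}\le C\sigma$. Hence $a_{mk}\le A_1/A_2+O(\sigma)$.

To prove \eqref{eq:riccati}, drop the indices and put $z=w/\sigma$. By \eqref{eq:ode}, $\dot z=\kappa z^2+\kappa'$, where $\kappa=\dot I+O(\sigma^2)$ is bounded and $\kappa'=O(\sigma^2)$. Put $Q(t)=\exp(-\int_0^t\kappa z)>0$ and $Y=zQ$. Then
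\[
\dot Y=\kappa'Q,\qquad\dot Q=-\kappa Y,\qquad Y(0)=g,\qquad Q(0)=1.
\]
This linear system has bounded coefficients, so $|Y|+Q\le C(1+|g|)\le C\sigma^{-0.1}$. Integrating the first equation gives $Y=g+O(\sigma^{1.9})$. Integrating the second then gives $Q=1-gI+O(\sigma^{1.9})$. This is \eqref{eq:riccati}.

We claim that $I_{mk}\ge-\sigma$. Whenever $I_{mk}\in[-\sigma,0]$, the denominators in \eqref{eq:riccati} are at least $0.9$ for all $j$. Then $|a_{mk}|\le C\sigma^{2.7}$, and \eqref{eq:Phi} gives $\dot I_{mk}\ge-C\sigma^{2.7}$. So $I_{mk}$ cannot cross this interval downward by time $t_*$, which proves the claim.

Now suppose that $w<0$ at some time. The numerator in \eqref{eq:riccati} is then negative, so $g\le C\sigma^{1.9}$. Together with $|g|\le\sigma^{-0.1}$ and $-\sigma\le I\le C$, this gives $gI\le\sigma^{0.9}$. The denominator is then at least $0.9$, and $w\ge-1.5\sigma^{0.9}$.

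The paths thus satisfy every inequality defining $\cR$ with a margin much larger than $\sigma^4$. Hence the iterate $i_*\wedge T$ lies in $\cR$, which means that the run never stops. It therefore coincides with \eqref{eq:sgd}, and $t_*\ge\tau$. Finally, \eqref{eq:test} follows from \eqref{eq:expand}, since the last iterate is within $2\sigma^4$ of the paths at time $\tau$. \qed

\section{Monotonicity of the Router}\label{app:router}

We prove Lemma~\ref{lem:router}. Fix $m$. Write $\zeta=H_n-H_m$, $S_i=S_i(\beta H)$ and $\bar\lambda=\sum_iS_i\lambda_i\ge\lambda_n$. The definition of $\Psi$ gives
\[
\dot\zeta=R\,\EE_\beta\big[\beta(S_n-S_m)(\bar\lambda-\lambda_n)\big]+R(\lambda_m-\lambda_n)\,\EE_\beta[\beta S_m].
\]
The difference $S_n-S_m$ has the sign of $\zeta$, and its size is at most $\beta|\zeta|$. So the first term equals $\mu(t)\zeta$ for a bounded function $\mu\ge0$. The second term is nonnegative. Since $\zeta(0)=0$, variation of constants shows that $\zeta\ge0$, and that $\zeta(t)=0$ if $\Lambda_m(t)=0$.

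This holds for every $m$, so $S_n\ge1/\bar M$ and $S_m=S_ne^{-\beta\zeta}\ge e^{-C_2\zeta}/\bar M$. Dropping the first term gives
\[
\frac{d}{dt}e^{C_2\zeta}\ge C_1C_2R(\lambda_m-\lambda_n)/\bar M .
\]
Integration completes the proof. \qed

\section{Locality of the Coloring}\label{app:local}

In this appendix and the next, we assume that $M\ge\Delta+1$ or that there is a null expert. A list is then nonempty whenever each neighbor has at most one color. A unit is \emph{near} $k$ if its vertex is within distance 2 of $k$. A set $F$ is \emph{proper near $k$} if its units near $k$ form a proper set.

Fix a vertex $o$, a horizon $\tau$ and an integer $r\ge1$. Let $\cB$ be the subgraph induced by the vertices within distance $2r+2$ of $o$. Vertices within distance $2r$ of $o$, and their units, are called \emph{inner}. The next definition imposes the greedy rules on inner units, and only where no conflict has occurred.

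\begin{definition}\label{def:traj}
A \emph{trajectory} assigns to each unit $e$ of $\cB$ a time $t_e\in[0,\tau]\cup\{\infty\}$ and a nondecreasing $V$-Lipschitz function $X_e$ on $[0,\tau]$ with $X_e(0)=0$. With $F(t)=\{e:t_e\le t\}$, every inner unit $e=(m,k)$ must satisfy:
\begin{enumerate}[label=(T\arabic*),leftmargin=*,nosep]
\item $X_e(t_e\wedge\tau)\le Z_e$, with equality if $t_e\le\tau$;
\item $\dot X_e(t)=\rho_e(F(t))$ for almost every $t<t_e\wedge\tau$ at which $F(t)$ is proper near $k$.
\end{enumerate}
\end{definition}

The greedy process on $G$, restricted to $\cB$ and $[0,\tau]$, is a trajectory.

In the \emph{guarded process}, each unit of $\cB$ is \emph{waiting}, \emph{fired} or \emph{lost}. Initially the inner units are waiting and the others are lost. Let $F^*$ be the set of fired units. A waiting unit $e=(m,k)$ is \emph{safe} if no unit near $k$ is lost. Its exposure $X_e^*$ starts at zero and grows at rate $\rho_e(F^*)$ while it is safe, and at rate $V$ otherwise. When $X^*_e$ reaches $Z_e$, the unit becomes fired if it is safe, and lost if it is not. A unit fires only while its rate is positive, so $F^*$ stays proper.

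\begin{lemma}\label{lem:local}
Put $N_0=M(1+\Delta^2)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item The probability that some unit near $o$ is lost by time $\tau$ is at most $N_0(VJN_0\tau)^r/r!$.
\item For almost every choice of thresholds, every trajectory has the following property. If $e$ fires in the guarded process at a time $t\le\tau$, then $t_e=t<\tau$. If $e$ is still waiting at time $\tau$, then $t_e=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathsf N$ and $\varphi$ be the standard normal distribution function and density. We have $\PP(Z_e>x)=\mathsf N(1/x)^J$ for $x>0$. The hazard rate of $Z_e$ is therefore
\[
\frac{J\varphi(1/x)}{x^2\,\mathsf N(1/x)}\le2J\sup_{v>0}v^2\varphi(v)\le J .
\]
Given the history of the guarded process, the thresholds of the waiting units are independent, and each is conditioned only to exceed its current exposure. The rates are constant between events. So each waiting unit changes state with intensity at most $VJ$. Almost surely, no two events are simultaneous and none occurs at time $\tau$.

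An inner unit $e=(m,k)$ can be lost only after some unit near $k$ is lost. Hence
\[
\PP(e\text{ is lost by }t)\le VJ\sum_{e'\text{ near }k}\int_0^t\PP(e'\text{ is lost by }t')\,dt' .
\]
There are at most $N_0$ terms. By induction on $i=0,\dots,r$, a unit within distance $2(r+1-i)$ of $o$ is lost by time $t$ with probability at most $(VJN_0t)^i/i!$. Take $i=r$ and apply a union bound.

(b) Let $0<\tau_1<\dots<\tau_N<\tau$ be the event times, and put $\tau_0=0$ and $\tau_{N+1}=\tau$. We prove by induction on $i$ that the following hold just after time $\tau_i$:
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item for every fired unit, $t_e$ is its firing time in the guarded process;
\item for every waiting unit, $X_e(\tau_i)\le X_e^*(\tau_i)$, with equality if the unit is safe.
\end{enumerate}
A waiting unit has $X_e^*<Z_e$, so (ii) and (T1) imply $t_e>\tau_i$. Thus the case $i=N+1$ proves (b). The case $i=0$ is immediate.

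Assume (i) and (ii) at $\tau_i$. Let $t'>\tau_i$ be the smallest $t_e$ among the waiting units, with $t'=\infty$ if there are none. Let $e=(m,k)$ be safe. Every unit near $k$ is fired or waiting, so $F(t)$ agrees with $F^*$ near $k$ for $\tau_i\le t<t'\wedge\tau_{i+1}$. By (T2), $X_e$ and $X_e^*$ grow at the same rate on this interval. For a waiting unit that is not safe, $\dot X_e\le V=\dot X_e^*$. So the comparison in (ii) persists up to time $t'\wedge\tau_{i+1}$.

If $t'<\tau_{i+1}$, the unit attaining $t'$ would satisfy $Z_e=X_e(t')\le X_e^*(t')<Z_e$. This is impossible, so the comparison persists up to $\tau_{i+1}$, and $t'\ge\tau_{i+1}$. A unit that is safe after $\tau_{i+1}$ was safe before it. This proves (ii) at $\tau_{i+1}$.

It remains to check (i) when a unit $e=(m,k)$ fires at $\tau_{i+1}<\tau$. It was safe, so $X_e(\tau_{i+1})=Z_e$. Every other waiting unit $e'$ has $t_{e'}>\tau_{i+1}$. If also $t_e>\tau_{i+1}$, then $F(t)$ stays unchanged near $k$ for a short time after $\tau_{i+1}$. By (T2), $X_e$ continues to grow at a positive rate and exceeds $Z_e$ before time $t_e\wedge\tau$. This contradicts (T1). Hence $t_e=\tau_{i+1}$.
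\end{proof}

\noindent\textbf{Choice of $\tau$ and $r$.}
Let $\cG$ be the event that $Z_{mo}<3A_1\tau/\bar M$ for all $m\in[M]$, that no unit near $o$ is lost by time $\tau$, and that the conclusion of Lemma~\ref{lem:local}(b) holds. Some $Z_{mo}$ is infinite with probability at most $M2^{-J}\le\eps/4$. We can therefore choose $\tau$ so that the first requirement fails with probability at most $\eps/2$. We then choose $r$ so that the bound in Lemma~\ref{lem:local}(a) is at most $\eps/4$. These choices do not depend on $G$ or $o$, and they give $\PP(\cG)\ge1-3\eps/4$.

Let $\psi(o)$ be the color of $o$ in $F^*(\tau)$, with $\psi(o)=0$ if it has none. This is a function of the rooted ball $\cB$ and its thresholds.

\begin{lemma}\label{lem:psi}
Almost surely, $\psi(o)\ne0$ implies $\chi(o)=\psi(o)$. On $\cG$ we have $\chi(o)=\psi(o)\in\cM$, and if this value is $0$, then $L_o(F^*(\tau))=\{0\}$.
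\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:local}(b) applied to the greedy process. On $\cG$, the greedy and guarded processes agree near $o$ up to time $\tau$. Suppose that $o$ has no color at time $\tau$ and that some $m\in[M]$ is still in its list. Then the unit $(m,o)$ has had rate at least $3A_1/\bar M$ throughout, so it has reached its threshold, a contradiction. Hence, if $\psi(o)=0$, every $m\in[M]$ is used by a neighbor. In that case $\chi(o)=0$, and the list, being nonempty, is $\{0\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\tau$ and $r$ as above. The inequality $\sigma\le\eps$ holds once $R_0$ is large. Suppose that the rest of the theorem fails for every $R_0$. Then for each integer $\nu$ there is a graph $G_\nu$, a cluster $o$, and hyperparameters satisfying Condition~\ref{cond} with $R_0=\nu$, for which the conclusion has probability less than $1-\eps$. Along this sequence,
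\begin{equation}\label{eq:regime}
R\to\infty,\qquad\sigma e^{CR}\to0\quad\text{for every fixed }C .
\end{equation}

There are finitely many rooted balls of radius $2r+2$ and degree at most $\Delta$, up to isomorphism. Passing to a subsequence, we may assume that the ball $\cB$ around $o$ is the same for all $\nu$. Couple the runs so that they share the Gaussians $g_{mjk}$ for $k\in\cB$. They then share the thresholds in $\cB$, the guarded process and the event $\cG$. Since $\sum_\nu\sigma_\nu<\infty$, almost surely the conclusions of Lemma~\ref{lem:reduce} hold for all large $\nu$. Fix such an outcome. We usually omit the index $\nu$ from $\sigma$, $R$ and the paths.

\subsection{Limits of training runs}

For each unit $e=(m,k)$ of $\cB$, define
\[
X_e^\nu(t)=3A_1D_k\int_0^tp_{mk},\qquad t_e^\nu=\inf\big\{t\in[0,\tau]:\max_jw_{mjk}(t)\ge\sqrt\sigma\big\},
\]
with $\inf\emptyset=\infty$. The functions $X_e^\nu$ are nondecreasing and $V$-Lipschitz. So every subsequence has a further subsequence along which $X_e^\nu\to X_e$ uniformly and $t_e^\nu\to t_e\in[0,\tau]\cup\{\infty\}$, for all units of $\cB$. The next two lemmas concern any such subsequence. Put $F(t)=\{e:t_e\le t\}$.

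\begin{lemma}\label{lem:routing}
Let $k$ be inner and $t\in(0,\tau]$. Suppose that $F(t)$ is proper near $k$ and that no unit near $k$ has $t_e=t$. Then the following limits hold, uniformly in $\beta\in[C_1,C_2]$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $k$ has no color in $F(t)$, then $S(\beta H_k(t))$ tends to the uniform distribution on $L_k(F(t))$.
\item If $k$ has color $n$, then $S_n(\beta H_k(t))\to1$, $\liminf a_{nk}(t)>0$, and $a_{nl}(t)\to0$ for all $l\in N(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Removing the units that have not fired.}
Put $\tilde a_e(t')=\max\{a_e(t'),0\}\,\ind\{t'\ge t_e^\nu\}$ for each unit $e$, and $\tilde a_{0l}=0$. By \eqref{eq:bounds} and the definition of $t_e^\nu$,
\begin{equation}\label{eq:atilde}
|a_e-\tilde a_e|\le J\sigma^{1.5},\qquad0\le\tilde a_e\le3A_1/(2A_2).
\end{equation}
For large $\nu$, every unit near $k$ that is not in $F(t)$ has $t_e^\nu>t$, and so has $\tilde a_e=0$ on $[0,t]$.

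For $l\in\{k\}\cup N(k)$, define $\tilde\lambda_l$ by \eqref{eq:lambda} with $\tilde a$ in place of $a$. This involves only units near $k$. Let $\tilde H_l$ solve $\frac d{dt}\tilde H_l=-R\,\Psi(\tilde H_l,\tilde\lambda_l)$ from zero. By \eqref{eq:ode}, \eqref{eq:atilde}, Gr\"onwall's inequality and \eqref{eq:regime},
\begin{equation}\label{eq:Htilde}
\sup_{[0,\tau]}\|H_l-\tilde H_l\|\le C(\sigma+R\sigma^{1.5})e^{CR}\to0 .
\end{equation}

\emph{An expert that is always cheapest.}
For $l\in\{k\}\cup N(k)$, let $n_l$ be the color of $l$ in $F(t)$ if it has one, and any element of $L_l(F(t))$ otherwise. Since $F(t)$ is proper near $k$, no neighbor of $l$ has color $n_l$, and $l$ has no color other than $n_l$. So on $[0,t]$, for large $\nu$,
\begin{equation}\label{eq:signs}
\tilde\lambda_{n_ll}=\frac{D_l}2\tilde a_{n_ll}(A_2\tilde a_{n_ll}-2A_1)\le-\frac{A_1}4\tilde a_{n_ll},\qquad
\tilde\lambda_{ml}=\frac B2\sum_{l'\in N(l)}\tilde a_{ml'}^2\ge0\quad(m\ne n_l).
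\end{equation}
Lemma~\ref{lem:router} applies to $\tilde H_l$ and shows that its largest coordinate is the one indexed by $n_l$. With \eqref{eq:Htilde}, this gives $p_{n_ll}\ge1/(2\bar M)$ on $[0,t]$ for large $\nu$.

\emph{A fired unit becomes large and stays large.}
Choose a constant $a_0>0$ with
\[
(A_1-2A_2a_0)/(2\bar M)-2B\Delta a_0\ge A_1/(4\bar M).
\]
Let $l\in\{k\}\cup N(k)$ have a color, and put $e=(n_l,l)$, so that $t_e<t$. At any time in $[0,t]$ when $a_e\le2a_0$, equation \eqref{eq:Phi} gives $\Phi_e\ge A_1/(4\bar M)$. At such times, the $J$ coordinates $w_j$ of this unit satisfy
\begin{equation}\label{eq:grow}
\dot w_j\ge c\,w_j^2/\sigma-C\sigma^3 .
\end{equation}
One of them equals $\sqrt\sigma$ at time $t_e^\nu$. It then satisfies $\dot w_j\ge c\,w_j^2/(2\sigma)$ for as long as $a_e\le2a_0$. This inequality forces blow-up within time $O(\sqrt\sigma)$, whereas $w_j$ is bounded. Hence $a_e$ reaches $2a_0$ by time $t_e^\nu+O(\sqrt\sigma)$.

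When $a_0\le a_e\le2a_0$, some $w_j$ is at least $(a_0/J)^{1/3}$, and \eqref{eq:grow} gives $\dot a_e\ge(3c/\sigma)\sum_jw_j^4-C\sigma^3>0$. So $a_e$ stays above $a_0$ until time $t$. There is therefore a fixed $t_1<t$ such that, for large $\nu$, all these units have $\tilde a_e\ge a_0$ on $[t_1,t]$.

\emph{The router at $k$.}
Apply Lemma~\ref{lem:router} to $\tilde H_k$ with $n=n_k$, and use \eqref{eq:signs}. If $k$ has color $n$, then $\Lambda_m(t)\ge(t-t_1)A_1a_0/4$ for every $m\ne n$. If $k$ has no color, then $\Lambda_m(t)=0$ for $m\in L_k(F(t))$, and $\Lambda_m(t)\ge(t-t_1)Ba_0^2/2$ for the other $m$. The gap between coordinates $n$ and $m$ of $\tilde H_k(t)$ is zero when $\Lambda_m(t)=0$. In the other cases it tends to infinity, because $R\to\infty$. With \eqref{eq:Htilde}, this gives the limits of the softmax. The claims about $a_{nk}$ and $a_{nl}$ follow from the preceding paragraph and \eqref{eq:atilde}.
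\end{proof}

\begin{lemma}\label{lem:limit}
The limit $(X_e,t_e)$ is a trajectory.
\end{lemma}

\begin{proof}
Let $e=(m,k)$ be inner. Up to time $t_e^\nu\wedge\tau$ we have $|a_e|\le J\sigma^{1.5}$, so \eqref{eq:Phi} gives $I_e=X_e^\nu+O(\sigma^{1.5})$. The denominators in \eqref{eq:riccati} are positive. In the limit, $g_{mjk}X_e(t_e\wedge\tau)\le1$ for every $j$, which says that $X_e(t_e\wedge\tau)\le Z_e$.

Suppose that $t_e\le\tau$. For some $j$, and infinitely many $\nu$, we have $w_{mjk}(t_e^\nu)=\sqrt\sigma$. The corresponding denominator equals $\sqrt\sigma\,(g_{mjk}+o(1))$ and tends to zero. Thus $g_{mjk}X_e(t_e)=1$, so $X_e(t_e)\ge Z_e$. This proves (T1).

The times $t<t_e\wedge\tau$ at which $F(t)$ is proper near $k$ form an initial interval, possibly empty. At all but finitely many of them, Lemma~\ref{lem:routing} gives $3A_1D_kp_{mk}(t)\to\rho_e(F(t))$. Here, if $k$ has a color, that color differs from $m$ and the limit is zero. Dominated convergence gives (T2).
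\end{proof}

\subsection{Generalization}

We claim that if the fixed outcome lies in $\cG$, then the conclusion of Theorem~\ref{thm:main} holds at $o$ for all large $\nu$. Otherwise, take a subsequence on which it fails, and a further subsequence that converges as above. By Lemmas~\ref{lem:limit} and~\ref{lem:local}(b), the limit $F(\tau)$ agrees with $F^*(\tau)$ near $o$. In particular, it is proper near $o$, and no unit near $o$ has $t_e=\tau$. So Lemma~\ref{lem:routing} applies with $k=o$ and $t=\tau$.

By Lemma~\ref{lem:psi}, the greedy color of $o$ in every $G_\nu$ is $n=\psi(o)\in\cM$, and the list of $o$ is $\{0\}$ if $n=0$. In both cases, Lemma~\ref{lem:routing} gives $S_n(\beta H_o(\tau))\to1$. Consider the examples from cluster $o$ for which \eqref{eq:test} holds, which have probability at least $1-\sigma$. Uniformly over them, $\pi_n(\xb)\to1$. If $n\ne0$, then also
\[
yf_n(\xb)\ge C_1^3\,a_{no}(\tau)-C_2^3\max_{l\in N(o)}|a_{nl}(\tau)|-O(\sigma^2)>0
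\]
for large $\nu$. This contradicts the choice of subsequence and proves the claim.

By Fatou's lemma, the lower limit of the probability of the conclusion is at least $\PP(\cG)\ge1-3\eps/4$. But this probability was less than $1-\eps$ for every $\nu$. This contradiction proves Theorem~\ref{thm:main}. \qed

\section{Proofs of Corollary~\ref{cor:main} and Theorem~\ref{thm:threshold}}\label{app:cons}

Let $\Err_k$ be the error conditional on cluster $k$, so that $\Err=\sum_k(D_k/\Gamma)\Err_k$. On the event of Theorem~\ref{thm:main}, we have $|\Err_k-\ind\{\chi(k)=0\}|\le\eps+\sigma\le2\eps$. Consequently,
\begin{equation}\label{eq:errk}
\big|\EE\,\Err_k-\PP(\chi(k)=0)\big|\le3\eps .
\end{equation}
We write $\psi(k)$ for the rule of Appendix~\ref{app:local} centered at $k$. By Lemma~\ref{lem:psi}, $\PP(\psi(k)\ne\chi(k))\le\eps$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) Without a null expert, the event of Theorem~\ref{thm:main} includes $\chi(k)\ne0$. Hence $\EE\,\Err_k\le3\eps$ for every $k$.

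For the loads, put $W_m=\sum_k(D_k/\Gamma)\ind\{\psi(k)=m\}$. Theorem~\ref{thm:main} and Lemma~\ref{lem:psi} give $\EE|\mathrm{Load}_m-W_m|\le4\eps$. The law of $\psi(k)$ is invariant under permutations of $[M]$, and $\PP(\psi(k)=0)\le\eps$. Hence $|\EE W_m-1/M|\le\eps$. The values of $\psi$ at vertices more than $4r+4$ apart are independent, and each weight $D_k/\Gamma$ is at most $\Delta/K$. So $W_m$ has variance $O(1/K)$, and the bound follows.

(b) Apply Theorem~\ref{thm:main} with $\Delta=K-1$, and take a union bound over the clusters. A proper coloring of the complete graph with $K$ colors is a bijection. Whenever $\pi_{\chi(k)}(\xb)\ge1-\eps>1/2$, noiseless top-1 routing selects $\chi(k)$.

(c) Lemma~\ref{lem:reduce} holds for every $M$. By \eqref{eq:test}, replacing the trained router by $\pi_{mk}(\beta)=S_m(\beta H_k(\tau))$ changes the error by $O(\sigma)$. Theorem~\ref{thm:neg} now gives $\Err\ge1/(4K(K-1))-O(\sigma)$, which is at least $1/(4K^2)$ when $R_0$ is large.
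\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let the girth exceed $4r+5$. Then the ball $\cB$ around any vertex $o$ is isomorphic to a ball in the infinite $\Delta$-regular tree. By \eqref{eq:errk}, it suffices to bound $\PP(\chi(o)=0)$.

(a) Let $\chi_\cB$ be the greedy coloring of the finite tree $\cB$. Applying Lemma~\ref{lem:psi} to both $G$ and $\cB$ gives
\[
\PP(\chi(o)=0)\le\PP(\psi(o)=0)\le\PP(\chi_\cB(o)=0)+\eps .
\]
Consider also the greedy process on $\cB$ with the thresholds at $o$ replaced by $\infty$. In this process the $\Delta$ branches at $o$ evolve independently. So the final colors of the neighbors of $o$ are independent, and the law of each is invariant under permutations of $[M]$.

Suppose that $\chi_\cB(o)=0$ and that all thresholds at $o$ are finite. Then the two processes on $\cB$ coincide. Moreover, every color is used by a neighbor of $o$, since otherwise some unit at $o$ would eventually fire.

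Giving each uncolored neighbor an independent uniform color can only increase the probability that all colors are used. That probability is therefore at most the probability that $\Delta$ independent uniform balls occupy all of $M$ bins. The indicators of occupied bins are negatively associated \citep{dr}, so the probability that all are occupied is at most the product of their means. Thus
\[
\PP(\chi_\cB(o)=0)\le M2^{-J}+\big(1-(1-1/M)^\Delta\big)^M\le\eps+\exp\big(-M(1-1/M)^\Delta\big).
\]
The function $M(1-1/M)^\Delta$ increases with $M$. At $M=(1+\delta)\Delta/\log\Delta$ it equals $\Delta^{\delta/(1+\delta)-o(1)}$, which exceeds $\Delta^{\delta/3}$ for large $\Delta$. This proves (a).

(b) We use Theorem~2.1 of \citet{rv}. For every $\delta'>0$ and all sufficiently large $\Delta$, it states that a factor of i.i.d.\ independent set in the $\Delta$-regular tree contains the root with probability at most $(1+\delta')(\log\Delta)/\Delta$. Here a factor of i.i.d.\ is a set obtained by applying the same measurable, automorphism-invariant rule at each vertex to i.i.d.\ vertex labels.

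Place independent thresholds on the infinite tree and fix $m\in[M]$. The set $\{k:\psi(k)=m\}$ is a factor of i.i.d. To see that it is an independent set, take adjacent $k,l$ and a finite subtree containing both of their balls. By Lemma~\ref{lem:psi}, $\psi(k)=\psi(l)=m$ would force the greedy coloring of this subtree to give both vertices color $m$, which is impossible.

Take $\delta'=\delta/2$ and sum over $m$. This gives
\[
\PP(\psi(o)\ne0)\le(1-\delta)(1+\delta/2)\le1-\delta/2 .
\]
The law of $\psi(o)$ is the same in $G$ as in the tree. Hence $\PP(\chi(o)=0)\ge\delta/2-\eps$, and \eqref{eq:errk} proves (b).
\end{proof}

\end{document}
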